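\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\cL}{\mathcal{L}}

\title{Learning Sufficient Representations without Labels:\\
Sharp Rates for Semi-Supervised Conditional Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representation-based conditional generators need few labels because they are
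given a low-dimensional sufficient representation. Learning a nonlinear
representation from labels brings back the curse of dimensionality. We show that
in high dimension the representation can typically be learned with no labels at
all. Sufficiency of $R$ means that the density of $X$ factors as $h(x)g(R(x))$,
with the label depending on $X$ only through $R(X)$. Let $h$, $g$ and $R$ have
H\"older smoothness $\alpha$, $\beta$ and $s\in[\alpha,\alpha+1]$, and let the
ambient dimension $d$ exceed an explicit threshold. For almost every triple under
independent Gaussian priors, $N$ unlabeled observations determine the level sets
of $R$ as accurately as $N^{\kappa}$ labeled ones, where
$\kappa=1-2(\beta-1)/(2\alpha+d)$, up to an arbitrarily small loss in the
exponent. No cluster, manifold or parametric structure is assumed, and the three
functions may be equally smooth. We derive the Kullback--Leibler risk of
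conditional generation with an unknown representation, with matching lower bounds
when $\beta\le s+1$. Given polynomially many unlabeled observations, the rate in
the number of labels is free of $d$. Without genericity this is impossible,
however large $N$ is.
\end{abstract}

\section{Introduction}

The aim of conditional generation is to learn the law $P_{X\mid Y}$ of a
$d$-dimensional object $X$ given a condition $Y$. In the semi-supervised problem
one has $n$ labeled pairs and $N\gg n$ unlabeled copies of $X$. \citet{LJH26}
proposed to route the generator through a $k$-dimensional sufficient
representation $R(X)$. The stage $Y\to R$ is fitted to the labeled pairs and the
stage $R\to X$ to all the data. In their error bound, the term involving only $n$
has an exponent that does not depend on $d$.

This conclusion assumes that $R$ is specified in advance. In practice it is
fitted by supervised dimension reduction. The MNIST experiment of \citet{LJH26},
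for example, spends $5000$ auxiliary observations on $R$ and $1000$ or $3000$
labeled ones on the generator. A general $s$-smooth function of $d$ variables is
learned from labels at the rate $n^{-2s/(2s+d)}$. The low-dimensional label rate
therefore survives only if the unlabeled data supply the representation. This
seems unlikely, because sufficiency is a relation between $X$ and $Y$, and
nonlinear latent variables are in general not identified by the law of $X$
\citep{HP99,Loc19}.

We prove that in high dimension the unlabeled data typically do supply it. Under
sufficiency, all the conditional laws $P_{X\mid Y=y}$ are tilts of one background
density $h$ by functions of $R$. Their mixture is proportional to $h(x)g(R(x))$,
and $g$ is constant only if the tilts cancel exactly. Two facts allow us to
separate the factors.
\begin{enumerate}
\item \textit{Averaging:} The fine oscillations of $g\circ R$ are constant along
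the $(d-k)$-dimensional level sets, or fibers, of $R$. Those of a generic
background average out along the fibers. For large $d$ this exposes $g$, even if
it is much smoother than $h$.
\item \textit{Rigidity:} A small patch of a generic $g$ resembles no other patch,
even after smooth distortion. Any map that explains the oscillations must
therefore have nearly the same fibers as $R$.
\end{enumerate}

Semi-supervised conditional generation has also been analyzed through latent
distribution matching \citep{CF26} and label augmentation \citep{Su26}, and
\citet{Che26} train an encoder on unlabeled data by denoising. Nonparametric
gains from unlabeled data usually rest on cluster or manifold structure
\citep{SNZ08,Niy13}. \citet{Sch12} argued that gains should be expected when $Y$
causes $X$ through independently chosen mechanisms, and not when $X$ causes $Y$.
This has been made rigorous for deterministic monotone relations in one dimension
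\citep{JS15} and for parametric models \citep{Wu24}, where the relative value of
the two kinds of data was studied by \citet{CC96}. Three identification results
are close to ours. Non-Gaussian component analysis \citep{Bla06} uses the same
factorization with $h$ Gaussian and $R$ linear. \citet{Kiv22} identify piecewise
affine decoders of Gaussian mixtures. \citet{BP24} use discontinuities of the
latent density as landmarks to identify quantized factors under a general
diffeomorphism. We share their idea that irregularities of a density survive a
smooth map, an idea also used to estimate deformations of random fields
\citep{AS08}. Here the densities have no discontinuities and the continuous
representation is recovered. We know of no earlier rate for learning a
nonparametric sufficient representation from such a marginal alone.

We make three contributions.
\begin{enumerate}
\item We construct a label-free estimator of $R$ whose error is that of a
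supervised estimator with nearly $N^\kappa$ labels
(Theorem~\ref{thm:rep}). The exponent $\kappa$ tends to one as $d$ grows.
\item We bound the risk of conditional generation when $R$ is unknown
(Theorem~\ref{thm:gen}). If $R$ is smoother than the background and $d$ is large,
not knowing $R$ costs nothing in the rate (Corollary~\ref{cor:free}).
\item We show that these exponents are optimal when $\beta\le s+1$, and that the
gain disappears when $P_X$ and $P_{Y\mid X}$ are chosen independently
(Theorem~\ref{thm:lower}). This gives a nonparametric form of the asymmetry
predicted by \citet{Sch12}.
\end{enumerate}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:est} defines the
estimators, and Section~\ref{sec:res} states the results.
Section~\ref{sec:con} discusses their limits. All proofs are in the appendices.

\paragraph{Notation.}
Let $\T=\Rbb/\mathbb Z$, and let $|r-r'|$ denote distance on a torus. We write
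$C^a$ for the H\"older space of order $a$, which for integer $a$ means $a$
continuous derivatives. For a torus-valued map,
$\|R\|_{C^s}=\|DR\|_{C^{s-1}}$. A $t$-net of a class is a subset that
approximates each member within $t$ in the supremum norm. The symbols $\lesssim$
and $\asymp$ hide constants that do not depend on $n$ or $N$.

\section{Conditional generation with an unknown representation}\label{sec:model}

\subsection{Factorization via sufficient representations}

Let $X\in\T^d$ and $R:\T^d\to\T^k$ with $1\le k<d$. We work on the torus to avoid
boundary effects. The condition $Y$ takes values in $[0,1]^q$, or in a finite set
with at least two points, in which case $q=0$. Densities in $y$ are taken with
respect to the uniform law. By the factorization criterion, $X$ and $Y$ are
independent given $R(X)$ exactly when their density has the form
\begin{equation}\label{eq:model}
p_{\theta,\eta}(x,y)=p_\theta(x)\,\eta(y\mid R(x)),\qquad
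p_\theta=\frac{f_\theta}{\int f_\theta},\qquad f_\theta(x)=h(x)\,g(R(x)),
\end{equation}
where $\theta=(h,g,R)$. The pair $(h,R)$ determines the reconstruction stage
$P_{X\mid R}$. Given this pair, $(g,\eta)$ parametrizes the law of $(R(X),Y)$.

\begin{definition}[Parameter classes]
For $B\ge2$, let $\Theta(B)$ consist of the triples $\theta$ for which
$\|h\|_{C^\alpha}$, $\|g\|_{C^\beta}$ and $\|R\|_{C^s}$ are at most $B$, while
$h$, $g$ and the $k$-th singular value of $DR$ are everywhere at least $1/B$. Let
$\mathcal H$ consist of the conditional densities $\eta(y\mid r)\ge1/B$ whose
$C^\gamma$ norm in $(y,r)$ is at most $B$.
\end{definition}

\begin{assumption}\label{ass:exp}
The exponents satisfy $\alpha>0$, $\beta>1$, $s>1$, $\alpha\le s\le\alpha+1$ and
$1\le\gamma\le s$, and
\begin{equation}\label{eq:dim}
d\,(1-1/s)>sk+2\max\{\beta-\alpha,0\}.
\end{equation}
\end{assumption}

We observe $n$ draws $(X_i,Y_i)$ from $p_{\theta,\eta}$ and $N\ge n$ draws
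$\widetilde X_j$ from $p_\theta$, all independent. The loss of a generator
$\widehat P$ is $\Ebb_Y\KL(P_{X\mid Y}\,\|\,\widehat P_{X\mid Y})$. Its risk
$\mathcal R(\widehat P,\theta)$ is the supremum over $\eta\in\mathcal H$ of the
expected loss. The labeling mechanism is thus always worst case.

\subsection{Generic mechanisms}

If $g$ is constant, $p_\theta$ carries no information about $R$. We therefore ask
what happens for typical members of $\Theta(B)$.

\begin{definition}[Fields of order $a$]
A field of order $a$ on $\T^p$ is a centered stationary Gaussian field whose
Fourier coefficients have positive variances $V_m=|m|^{-2a-p+o(1)}$,
$m\in\mathbb Z^p$, and whose Fourier sums over cubes converge almost surely in
$C^a$.
\end{definition}

An example is $V_m=c\,(2+|m|)^{-2a-p}\log^{-4}(2+|m|)$ with any $c>0$. Its $j$-th
dyadic block has expected $C^a$ norm $O(j^{-3/2})$.

\begin{assumption}\label{ass:prior}
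The parameter $\theta$ has the law $\Pi$ of
\[
h=h_0e^{\xi},\qquad R=R_0+\rho \pmod 1,\qquad g=g_0+g_1\zeta .
\]
Here $\xi$, the $k$ coordinates of $\rho$, and $\zeta$ are independent fields of
orders $\alpha$, $s$ and $\beta$, respectively. The function $h_0>0$ and the map
$R_0$ are fixed and infinitely differentiable. The functions $g_0$ and $g_1>0$
are $C^1$ and may depend on $(\xi,\rho)$.
\end{assumption}

Our statements concern the event $\theta\in\Theta(B)$. It has positive
probability if, for instance, $h_0=g_0=g_1=1$ and $R_0$ is a coordinate
projection. The estimators use only $B$, $k$ and the exponents. They know neither
$h_0,R_0,g_0,g_1$ nor the spectra, and the random perturbations may be
arbitrarily small.

The freedom in $g_0$ and $g_1$ covers exactly independent stages. Suppose that
$\beta\le s-1$. When $R$ is a submersion, let $h_R\in C^{s-1}$ be the density of
the image of $h\,dx$ under $R$, and take $g_0=g_1=1/h_R$. Then $R(X)$ has density
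proportional to $1+\zeta$, whatever $P_{X\mid R}$ is.

\subsection{Connection to sufficient dimension reduction}

Sufficient dimension reduction estimates $R$ from labeled pairs
\citep{Li91,Chen24,Hua24}. As in that literature, $R$ matters only up to
reparametrization. Fix a partition of $\T^k$ into equal cubes, called the
\emph{coarse cubes}. Let $\mathcal M$ be the class of maps $\Phi:\T^k\to\T^k$
with $C^s$ norm at most $B_1$ on each coarse cube. The partition and $B_1$ depend
only on $(B,d,k,s)$ and are chosen in Appendix~\ref{app:fibers}. Define
\[
\err(\widehat R,R)=\inf_{\Phi\in\mathcal M}
\int_{\T^d}|R(x)-\Phi(\widehat R(x))|^2\,dx .
\]
Every $\eta\in\mathcal H$ is Lipschitz and bounded below. Comparing it with
$\eta(\cdot\mid\Phi(\widehat R(x)))$ gives
\[
I(X;Y\mid\widehat R(X))\lesssim\err(\widehat R,R).
\]
The left side is the structural bias in the decomposition of \citet{LJH26}. A
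bound on $\err$ controls it for all $\eta\in\mathcal H$ at once.

\section{Semi-supervised conditional generation}\label{sec:est}

\subsection{Representation estimation}\label{sec:repest}

Set
\[
\kappa=1-\frac{2(\beta-1)}{2\alpha+d},\qquad
\lambda=N^{\frac1{2\alpha+d}},\qquad \mu=N^{\frac{\kappa}{2s+d}},\qquad
\delta=\mu^{-s},\qquad \tau=\lambda^{1-\beta}\delta .
\]
We inspect the density at frequencies near $\lambda$ and aim to recover $R$ to
accuracy $\delta$. Partition $\T^d$ into cubes $Q$ of side
$\ell=1/\lceil\mu^{1-sk/d}\rceil$ and put $\sigma=\ell^{d/2}\tau$. Let
$L=\lambda^{\iota}$ for a small tuning constant $\iota>0$, and fix an integer
$K>\beta$ with $L^{-K}\le N^{-2}$.

The candidates form the set
\[
\Theta_N=\bigl\{\theta\in\Theta(6B^3):\ \|D^jh\|_\infty\le(\lambda L)^j,\
\|D^{j+1}R\|_\infty\le(\lambda L)^j\ \text{ for }1\le j\le K\bigr\}.
\]
Let $S_b$ denote convolution at scale $1/b$ with a fixed smooth, compactly
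supported kernel that has integral one and vanishing moments of orders
$1,\dots,K$. Define the high-pass filter $H=I-S_{\lambda L^2}$. It removes most
of the complexity of the background.

\begin{lemma}\label{lem:net}
Under Assumption~\ref{ass:exp}, for each cube $Q$ there is a set
$\mathcal N_Q\subset\{Hf_\theta:\theta\in\Theta_N\}$ with
$\log|\mathcal N_Q|\lesssim\mu^{sk}\log N$ that approximates every $Hf_\theta$,
$\theta\in\Theta_N$, within $O(\tau)$ uniformly on $Q$.
\end{lemma}

Let $\mathcal T$ contain the zero function and all test functions
\begin{equation}\label{eq:test}
\phi=\frac{H^*\{1_Q(v-v')\}}{\|v-v'\|_{L^2(Q)}},\qquad
v,v'\in\mathcal N_Q,\quad \|v-v'\|_{L^2(Q)}\ge\sigma .
\end{equation}
In the manner of \citet{Yat85}, choose
$\widehat\theta=(\widehat h,\widehat g,\widehat R)\in\Theta_N$ to minimize,
within $\sigma$,
\begin{equation}\label{eq:crit}
\max_{\phi\in\mathcal T}\
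\Bigl|\frac1N\sum_{j=1}^N\phi(\widetilde X_j)-\int\phi f_\theta\Bigr| .
\end{equation}
Searching a countable dense subset makes the choice measurable. Only
$\widehat R$ is retained.

\subsection{Sequential generation}\label{sec:genest}

The remaining components are fitted by progressive mixtures
\citep{YB99,Cat04}. Given candidate densities $q_j$ with prior weights $\pi_j$
and $m$ observations from $q_*$, let $\widehat q$ be the average of the Bayes
predictive densities based on the first $0,1,\dots,m$ observations. Then
\begin{equation}\label{eq:mix}
\Ebb\KL(q_*\,\|\,\widehat q)\le
\min_j\Bigl\{\KL(q_*\,\|\,q_j)+\frac{\log(1/\pi_j)}{m+1}\Bigr\}.
\end{equation}
The same holds for conditional densities, with the divergence averaged over the
covariate. Put $t_0=N^{-\alpha/(2\alpha+d)}$,
$t_1=n^{-\gamma/(2\gamma+k+q)}$ and $t_2=n^{-s/(2s+d)}$.
\begin{enumerate}
\item[(a)] \textit{Unlabeled data.} Obtain $\widehat p$ from a minimal $t_0$-net
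of $\{p_\theta:\theta\in\Theta(B)\}$, with uniform weights.
\item[(b)] \textit{Labeled data.} Obtain $\widehat\eta(y\mid x)$ from two
families, each carrying uniform weights of total mass $1/2$. The first consists
of $\eta'(y\mid\widehat R(x))$, with $\eta'$ in a minimal $t_1$-net of
$\{\eta(y\mid\Phi(r)):\eta\in\mathcal H,\ \Phi\in\mathcal M\}$. The second
consists of $\eta'(y\mid R'(x))$, with $\eta'$ in a minimal $t_1$-net of
$\mathcal H$ and $R'$ in a minimal $t_2$-net of the maps allowed in $\Theta(B)$.
\end{enumerate}
The generator $\widehat P$ has density
$\widehat p(x\mid y)\propto\widehat p(x)\widehat\eta(y\mid x)$. The second family
is a supervised fallback, needed only when $n$ is at least about $N^\kappa$.
Without it, $\widehat P$ is exactly a two-stage generator
$Y\to\widehat R\to X$ in which both the representation and the second stage are
label-free.

\section{Theoretical results}\label{sec:res}

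\subsection{Error analysis in representation estimation}

\begin{theorem}\label{thm:rep}
Suppose Assumptions~\ref{ass:exp} and~\ref{ass:prior} hold. Let
$\varepsilon\in(0,\kappa)$, and let $\iota$ be small enough in terms of
$\varepsilon$, $d$, $k$ and the exponents. For $\Pi$-almost every
$\theta\in\Theta(B)$ there is $N_0(\theta)$ such that, for $N\ge N_0(\theta)$,
with probability at least $1-N^{-2}$ over the unlabeled sample,
\[
\err(\widehat R,R)\le\bigl(N^{\kappa-\varepsilon}\bigr)^{-\frac{2s}{2s+d}} .
\]
\end{theorem}

The right side is the regression rate for an $s$-smooth function observed at
$N^{\kappa-\varepsilon}$ points. The exponent has a simple heuristic explanation.
Moving $R$ by $\delta$ moves the law of the label by $\delta$. Its effect on the
marginal below frequency $\lambda$ is masked by $h$, and its effect at frequency
$\lambda$ has size $\lambda^{1-\beta}\delta$. An unlabeled point is thus worth
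$\lambda^{2-2\beta}$ labels, and $N\lambda^{2-2\beta}=N^\kappa$.

\begin{remark}[Other exponents]
The proof uses only upper bounds on the spectra of $\xi$ and $\rho$. If their
orders are any $\alpha_*>0$ and $s_*>1$, the theorem applies with
$\alpha=\min\{\alpha_*,s_*\}$ and $s=\min\{s_*,\alpha_*+1\}$. So for all such
orders and every $\beta>1$, the representation is learnable without labels once
$d$ is large enough. For $\alpha=\beta=s=2$ and $k=1$, it suffices that $d\ge5$.
\end{remark}

\begin{remark}[High dimension is needed]
Suppose instead that the orders satisfy $\min\{\beta,s\}>\alpha+d/2$, with $g_0$
and $g_1$ fixed in $C^\beta$. When $g>0$, the function $\log g\circ R$ lies in
the Cameron--Martin space of $\xi$. The conditional laws of the random density
$p_\theta$, given different values of $(g,R)$, are then mutually absolutely
continuous. Even exact knowledge of $P_X$ cannot tell them apart with certainty.
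\end{remark}

\subsection{Error bounds for conditional generation}

\begin{theorem}\label{thm:gen}
Under the conditions of Theorem~\ref{thm:rep}, for $\Pi$-almost every
$\theta\in\Theta(B)$, all $N\ge N_0(\theta)$ and all $1\le n\le N$,
\[
\mathcal R(\widehat P,\theta)\lesssim
n^{-\frac{2\gamma}{2\gamma+k+q}}+N^{-\frac{2\alpha}{2\alpha+d}}
+\bigl(n+N^{\kappa-\varepsilon}\bigr)^{-\frac{2s}{2s+d}} .
\]
\end{theorem}

The first two terms are the costs of the two stages, and they are present even
when $R$ is known. The third is the cost of the representation. Comparing
exponents gives the following.

\begin{corollary}\label{cor:free}
In the setting of Theorem~\ref{thm:gen}, with $\varepsilon$ small enough:
\begin{enumerate}
\item[(a)] If $N\ge n^A$ for some
$A>\frac{\gamma}{2\gamma+k+q}
\max\bigl\{\frac{2\alpha+d}{\alpha},\frac{2s+d}{s\kappa}\bigr\}$, then
$\mathcal R(\widehat P,\theta)\lesssim n^{-2\gamma/(2\gamma+k+q)}$.
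\item[(b)] If $d(s-\alpha)>2s(\beta-1)$, then for all $n\le N$,
\[
\mathcal R(\widehat P,\theta)\lesssim
n^{-\frac{2\gamma}{2\gamma+k+q}}+N^{-\frac{2\alpha}{2\alpha+d}} .
\]
\end{enumerate}
\end{corollary}

Part (b) has the two-term form that \citet{LJH26} obtain with $R$ given. The
exponents are not directly comparable, because they assume smoothness of velocity
fields and stop the generator early, whereas we assume smoothness of densities.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{ass:exp} and~\ref{ass:prior} hold, with $g_0$ and $g_1$
fixed and $\beta\le s+1$. Let $\varepsilon>0$, and let $\widetilde R$ and
$\widetilde P$ be arbitrary estimators, which may use both samples and may know
$\Pi$. In (a) and (b), let $N\to\infty$ with $1\le n\le N$.
\begin{enumerate}
\item[(a)] For each $\eta\in\mathcal H$, the probability over $\theta$ and the
data that $\theta\in\Theta(B)$ and
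$\err(\widetilde R,R)\le N^{-\varepsilon}(n+N^\kappa)^{-2s/(2s+d)}$ tends to
zero.
\item[(b)] The $\Pi$-probability that $\theta\in\Theta(B)$ and
\[
\mathcal R(\widetilde P,\theta)\le N^{-\varepsilon}
\Bigl\{n^{-\frac{2\gamma}{2\gamma+k+q}}+N^{-\frac{2\alpha}{2\alpha+d}}
+(n+N^{\kappa})^{-\frac{2s}{2s+d}}\Bigr\}
\]
tends to zero.
\item[(c)] Modify $\Pi$ by setting $g\equiv1$. Then the $\Pi$-probability that
$\theta\in\Theta(B)$ and
$\mathcal R(\widetilde P,\theta)\le n^{-2s/(2s+d)-\varepsilon}$ tends to zero as
$n\to\infty$, uniformly in $N$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that $\kappa$ and all three exponents in
Theorem~\ref{thm:gen} are sharp. In part (c), $P_X$ and $P_{Y\mid X}$ are
independent under the prior, as in the causal direction of \citet{Sch12}. The
label rate then depends on $d$ for every $N$. In particular, no bound like
Corollary~\ref{cor:free} holds uniformly over $\Theta(B)$.

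\section{Conclusion}\label{sec:con}

A low-dimensional label rate for conditional generation does not require the
sufficient representation to be given. For generic mechanisms in high dimension,
the representation is recorded in the marginal law, and $N$ unlabeled
observations are worth about $N^\kappa$ labels for recovering it. A minimax
analysis over the H\"older classes cannot detect this effect.

The results are statistical and asymptotic. The estimators search large nets and
are not computationally efficient. The dimension is fixed as $N$ grows, we do not
quantify $N_0(\theta)$, and the unlabeled sample still suffers the curse of
dimensionality. We do not claim that the threshold \eqref{eq:dim} is optimal, or
that $\kappa$ is optimal when $\beta>s+1$. It is open whether training a
generative network finds the same structure.

\appendix

\section{Proof of Theorem~\ref{thm:rep}}

\subsection{Preliminaries}

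We use three standard facts; see \citet{GN16}.
\begin{enumerate}
\item[(F1)] A bounded subset of $C^a$ on a $p$-dimensional cube or torus has a
$t$-net of log-cardinality $O(t^{-p/a})$.
\item[(F2)] Let $G$ be a Gaussian vector in a Hilbert space, with covariance
operator of norm $V$. If $F$ is $C$-Lipschitz, then
$\Pr(|F(G)-\Ebb F(G)|>t)\le2\exp\{-t^2/(2C^2V)\}$.
\item[(F3)] The squared Cameron--Martin norm of $f$ with respect to a field is
$\sum_m|\widehat f(m)|^2/V_m$. The divergence of the field shifted by $f$ from
the field is half of this quantity. Given a finite-dimensional space on which the
norm is finite, the field is the sum of a standard Gaussian vector for that norm
in that space and an independent remainder.
\end{enumerate}

We have $\mu^{2s+d}=N^\kappa=\lambda^{2\alpha+d+2-2\beta}$ and
$\mu\le\lambda$. Condition \eqref{eq:dim} gives $d>sk$. It also gives $c_0>0$
such that
\begin{equation}\label{eq:gap}
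\lambda\delta\le\lambda^{-c_0},\qquad
\ell^d\delta^2\le\lambda^{sk}N^{-\kappa}\le\lambda^{-2-d/s-c_0}.
\end{equation}
Indeed, the first inequality amounts to $d(1-1/s)>2(\beta-\alpha)$, and the last
to $d(1-1/s)>sk+2(\beta-\alpha)$. Since $\lambda\le\mu^s$ by \eqref{eq:gap}, we
also have
\begin{equation}\label{eq:scales}
\tau^2=\mu^d/N,\qquad N\sigma^2\asymp(\ell\mu)^d\asymp\mu^{sk},\qquad
\tau^{-k/\beta}\le\mu^{sk}.
\end{equation}
We take $\iota$ so small that $3\iota<\min\{1,s-1\}$ and
$\iota(6\beta+6+3d)<c_0$, and we set
\[
w=\frac1{\lambda L^3}.
\]

Call a function $v$ \emph{$b$-regular} if $\|D^jv\|_\infty\lesssim b^j$ for
$0\le j\le K$. This is a uniform $C^K$ bound after dilating space by $b$. The
property is therefore preserved by products, by reciprocals of functions bounded
below, and by composition with maps whose derivative is $b$-regular. If $v$ is
bounded, then $S_bv$ is $b$-regular. If $v$ is $\lambda L$-regular, Taylor's
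formula gives $\|Hv\|_\infty\lesssim L^{-K}\le N^{-2}$.

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Write $g=S_\lambda g+g^\sharp$. Then
$\|g^\sharp\|_\infty\lesssim\lambda^{-\beta}$ and
$\|\nabla g^\sharp\|_\infty\lesssim\lambda^{1-\beta}$. For $\theta\in\Theta_N$
the function $h\cdot(S_\lambda g)\circ R$ is $\lambda L$-regular, so
\[
Hf_\theta=H(h\cdot g^\sharp\circ R)+O(N^{-2}).
\]
The filter $H$ is bounded on $L^\infty$, and its values on $Q$ depend only on a
concentric cube $Q'$ of side $O(\ell)$. Hence, for $\theta,\theta'\in\Theta_N$,
\[
\sup_Q|Hf_\theta-Hf_{\theta'}|\lesssim
\lambda^{-\beta}\sup_{Q'}|h-h'|+\lambda^{1-\beta}\sup_{Q'}|R-R'|
+\|g-g'\|_\infty+N^{-2}.
\]
Since $\mu^{-\alpha}\le\mu^{1-s}\le\lambda\delta$, it suffices to specify $h$
within $O(\mu^{-\alpha})$ on $Q'$, $R$ within $O(\mu^{-s})$ on $Q'$, and $g$
within $\tau$. Rounded Taylor polynomials on cells of side $1/\mu$ do this for
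$h$ and $R$ with log-cardinality $O((\ell\mu)^d\log N)$. By (F1), the cost for
$g$ is $O(\tau^{-k/\beta})$. Now use \eqref{eq:scales}.
\end{proof}

The test functions therefore satisfy
\begin{equation}\label{eq:phi}
\|\phi\|_1\lesssim\ell^{d/2},\quad \|\phi\|_2\lesssim1,\quad
\|\phi\|_\infty\lesssim\sigma^{-1},\quad
\log|\mathcal T|\lesssim N\sigma^2\log N .
\end{equation}

\subsection{Averaging}

Split $\xi=\xi_\lo+\xi_\hi$ and $\rho=\rho_\lo+\rho_\hi$, where the low parts
contain the frequencies $|m|_\infty\le\lambda$. The four parts are independent
and stationary. Let $\chi(z)=\exp(\max\{-1,\min\{z,1\}\})$ and
$c_N=\Ebb\chi(\xi_\hi(0))$. Let $\nu_N$ be the law of $\rho_\hi(0)$. Define
$\bar\theta=(\bar h,\bar g,\bar R)$ by
\[
\bar h=\frac{c_Nh_0e^{\xi_\lo}}{\int f_\theta},\qquad \bar g=g*\nu_N,\qquad
\bar R=R_0+\rho_\lo .
\]

\begin{lemma}\label{lem:avg}
For almost every $\theta\in\Theta(B)$ and all large $N$, we have
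$\bar\theta\in\Theta_N$, and with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:fit}
\|H(f_{\bar\theta}-f_{\widehat\theta})\|_{L^2(Q)}\lesssim L\sigma
\qquad\text{for every cube }Q .
\end{equation}
\end{lemma}

\begin{proof}
The low parts converge in $C^\alpha$ and $C^s$, and $\bar g$ is an average of
translates of $g$. Also $c_N\in[1/e,e]$ and $\int f_\theta\in[B^{-2},B^2]$. So
$\bar\theta\in\Theta(6B^3)$ for large $N$. By Bernstein's inequality for
trigonometric polynomials, $\bar h$ and $D\bar R$ are $\lambda$-regular. As
$L\to\infty$, it follows that $\bar\theta\in\Theta_N$ eventually.

Let $\mathcal G$ be a $\tau$-net of the ball of radius $B$ in $C^\beta(\T^k)$,
with $\log|\mathcal G|\lesssim N\sigma^2$. For $\phi\in\mathcal T$ and
$g'\in\mathcal G$ put
\[
F_{\phi,g'}=\int\phi\,h_0e^{\xi_\lo}\,\chi(\xi_\hi)\,g'(\bar R+\rho_\hi)\,dx .
\]
Condition on low parts with $h_0e^{\xi_\lo}\le2B$. By independence and
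stationarity, the conditional mean of $F_{\phi,g'}$ is
$c_N\int\phi\,h_0e^{\xi_\lo}\,(g'*\nu_N)(\bar R)\,dx$. Since
$\|\phi\|_2\lesssim1$, the quantity $F_{\phi,g'}$ is an $O(1)$-Lipschitz function
of $(\xi_\hi,\rho_\hi)\in L^2$. Because $s\ge\alpha$, the covariance operator of
this pair has norm at most $\lambda^{-2\alpha-d+o(1)}\le L/N$. By (F2), a
deviation larger than $L\sigma$ has probability at most
$2\exp(-cLN\sigma^2)$.

Since $L/\log N\to\infty$, the union bound over $\mathcal T\times\mathcal G$ is
summable in $N$. Almost surely, then, no such deviation occurs for large $N$.
Moreover $\|\xi_\hi\|_\infty\le1$ eventually, so that
$\chi(\xi_\hi)=e^{\xi_\hi}$. Replacing $g$ by its nearest point in $\mathcal G$
changes both integrals by $O(\tau\|\phi\|_1)=O(\sigma)$. Thus
\[
\max_{\phi\in\mathcal T}\Bigl|\int\phi\,(p_\theta-f_{\bar\theta})\Bigr|
\lesssim L\sigma .
\]

Fix such a $\theta$. By \eqref{eq:phi} and Bernstein's inequality for sums, each
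empirical mean in \eqref{eq:crit} is within $L\sigma$ of $\int\phi p_\theta$,
except with probability $2\exp(-cLN\sigma^2)$. This holds for all $\phi$ at once
with probability at least $1-N^{-2}$. On that event the criterion
\eqref{eq:crit} is $O(L\sigma)$ at $\bar\theta$, hence also at $\widehat\theta$.
So $|\int\phi(f_{\bar\theta}-f_{\widehat\theta})|\lesssim L\sigma$ for all
$\phi\in\mathcal T$.

Let $v,v'\in\mathcal N_Q$ approximate $Hf_{\bar\theta}$ and
$Hf_{\widehat\theta}$. The errors are $O(\sigma)$ in $L^2(Q)$. If
$\|v-v'\|_{L^2(Q)}<\sigma$, then \eqref{eq:fit} follows. Otherwise the test
function \eqref{eq:test} satisfies
$\int\phi(f_{\bar\theta}-f_{\widehat\theta})\ge\|v-v'\|_{L^2(Q)}-O(\sigma)$,
and \eqref{eq:fit} follows again.
\end{proof}

\subsection{Rigidity}

Let $W=[-1,1]^d$, and write $t=(t',t'')$ with $t'\in\Rbb^k$. Fix $M\ge1$. Let
$\mathcal U$ be the set of triples $(a,u,P)$ of polynomials on $W$ of degree at
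most $K$, where $a$ and $P$ are real and $u$ is $\Rbb^k$-valued. All coefficients
are bounded by $M$, except that $u(0)$ ranges over $[-\frac1{2w},\frac1{2w}]^k$.

The next lemma says that a patch of $\bar g$ cannot be matched to a displaced
patch by a polynomial change of coordinates, amplitude and baseline. Its proof
sets many random directions against a fixed number of parameters, as in the
prevalence arguments of \citet{SYC91}.

\begin{lemma}\label{lem:rigid}
For almost every $\theta\in\Theta(B)$ and all large $N$, every $r\in\T^k$ and
$(a,u,P)\in\mathcal U$ satisfy
\begin{multline}\label{eq:rigid}
\bigl\|\bar g(r+wt')-\{1+a(t)\}\,\bar g\bigl(r+wt'+wu(t)\bigr)-P(t)
\bigr\|_{L^2(W)}\\
\ge L^{-2}w^\beta\min\{1,|u(0)|\}-CN^{-2}.
\end{multline}
\end{lemma}

\begin{proof}
For a function $v$ on $\Rbb^k$ define
\[
\cL v(t)=v(t')-\{1+a(t)\}\,v(t'+u(t)).
\]
Let $\Delta\ge|u(0)|$ be the Euclidean norm of the coefficients of $(a,u)$, and
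let $\Delta_1=\min\{1,\Delta\}$. Clearly
\begin{equation}\label{eq:Lbound}
\|\cL v\|_{L^2(W)}\lesssim\Delta_1\|v\|_{C^1}.
\end{equation}
Functions in $C_c^\infty((-1,1)^k)$ are extended with period $1/w$ in each
variable.

\smallskip
\emph{Step 1: many nondegenerate directions.} We claim that for every integer $T$
there are $c>0$ and a finite-dimensional space
$\mathcal V\subset C_c^\infty((-1,1)^k)$, with its $L^2$ norm, such that
$\cL:\mathcal V\to L^2(W)$ has $T$ singular values at least $c\Delta_1$. Neither
$c$ nor $\mathcal V$ depends on $(a,u)$ or on $N$, provided $N$ is large.

If $|u(0)|$ exceeds a constant depending on $M$, then $v(t'+u(t))=0$ on $W$. In
this case $\cL v(t)=v(t')$, and any $\mathcal V$ of dimension at least $T$ works.
Otherwise $\Delta$ is at most a constant $M'$, and the periodic extension plays
no role. Write $(a,u)=\Delta\cdot(a_1,u_1)$ with $(a_1,u_1)$ on the unit sphere.
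At $\Delta=0$ interpret $\Delta^{-1}\cL v$ as $-a_1v-u_1\cdot\nabla v$. For each
smooth $v$, the function $\Delta^{-1}\cL v\in L^2(W)$ then depends continuously
on $(\Delta,a_1,u_1)$ in the compact product of $[0,M']$ and the sphere.

Each of these operators is injective on $C_c^\infty(O)$ for some small ball
$O\subset(-1,1)^k$. As the images are continuous, it suffices to check this on
one slice $t''=t_0''$.
\begin{itemize}
\item If $u_1\equiv0$, the operator is multiplication by $-a_1\not\equiv0$.
Choose the slice and $O$ so that $a_1$ does not vanish there.
\item If $u_1\not\equiv0$ and $\Delta>0$, choose an interior point $t_0$ with
$u_1(t_0)\ne0$. For a small ball $O$ around $t_0'$, the point $t'+u(t)$ lies
outside $O$ whenever $t'\in O$. The image of $v$ then equals $v/\Delta$ on $O$.
\item If $u_1\not\equiv0$ and $\Delta=0$, choose $t_0$ in the same way. A
function in the kernel solves a homogeneous linear equation along each integral
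curve of $u_1(\cdot,t_0'')$. For small $O$ all these curves leave $O$, so the
function vanishes.
\end{itemize}
Injectivity on a given $T$-dimensional space is an open condition on the
parameters. By compactness, finitely many such spaces serve all parameters. Let
$\mathcal V$ be their sum. The $T$-th singular value of $\Delta^{-1}\cL$ on
$\mathcal V$ is continuous and positive, hence bounded below. This proves the
claim.

\smallskip
\emph{Step 2: one parameter value.} Condition on $(\xi,\rho)$, which fixes $g_0$
and $g_1$. Fix $r$ and $(a,u,P)$ with $\Delta>0$. For $v\in\mathcal V$ let
$v_r=v((\cdot-r)/w)$, a function on $\T^k$. Its Fourier coefficients have modulus
$w^k|\widehat v(wm)|$, and $\widehat v$ decays rapidly. Its Cameron--Martin norm
with respect to $\zeta$ is therefore at most
$w^{-\beta-o(1)}\|v\|_2\le Lw^{-\beta}\|v\|_2$. By (F3), $\zeta=G_r+\zeta'$,
where $G$ is a Gaussian vector in $\mathcal V$ with covariance at least
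$L^{-2}w^{2\beta}I$, independent of $\zeta'$.

The function inside the norm in \eqref{eq:rigid} equals $\cL AG$ plus a function
determined by $\zeta'$. Here $Av$ is the convolution of $g_1(r+w\,\cdot)\,v$ with
the law $\nu_N$ dilated by $1/w$. The second moment of $\nu_N$ is at most
$\lambda^{-2s+o(1)}=o(w^2)$, and $g_1\in C^1$. Hence
\[
\|Av-g_1(r)v\|_{C^1}=o(1)\,\|v\|_2,
\]
uniformly in $r$ and $v\in\mathcal V$. By Step 1, \eqref{eq:Lbound} and
$\min g_1>0$, the operator $\cL A$ has $T$ singular values at least
$c'\Delta_1$. So some $T$-dimensional projection of $\cL AG$ has covariance at
least $(c'L^{-1}w^\beta\Delta_1)^2I$. Bounding its density, we find that the left
side of \eqref{eq:rigid} is below $L^{-2}w^\beta\Delta_1$ with probability
$O(L^{-T})$. For $\Delta=0$ there is nothing to prove.

\smallskip
\emph{Step 3: all parameter values.} Place $r$ and the coefficients on a grid of
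mesh $N^{-2}$. For large $N$ the grid has at most $N^{D}$ points, where $D$
depends on $(d,k,K)$ but not on $T$. Choose $T$ with $N^DL^{-T}\le N^{-2}$. By
the Borel--Cantelli lemma, almost surely the bound of Step 2 eventually holds on
the whole grid. On $\Theta(B)$ we have $\|\bar g\|_{C^1}\lesssim1$, so moving to
a nearest grid point changes both sides by $O(N^{-2})$.
\end{proof}

\subsection{Recovery of the fibers}\label{app:fibers}

\emph{Charts.} Let $R'$ be the map in a triple from $\Theta(6B^3)$, and let
$x_0\in\T^d$. Let the rows of the matrix $\Omega$ be an orthonormal basis of
$\ker DR'(x_0)$, and set
\[
F_{R',x_0}(x)=\bigl(R'(x)-R'(x_0),\ \Omega(x-x_0)\bigr).
\]
Since $s>1$, the inverse function theorem applies uniformly. There is $c_1>0$
such that $F_{R',x_0}$ maps a neighborhood of $x_0$ diffeomorphically onto
$(-c_1,c_1)^d$, and it and its inverse have bounded $C^s$ norms. These constants
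depend only on $(B,d,k,s)$. For triples in $\Theta_N$, the derivatives of both
maps are $\lambda L$-regular.

The image of $R'$ is open and closed, so $R'$ is onto. The charts show that the
image of Lebesgue measure under $R'$ has a density bounded above and below. We
take the coarse cubes to have side less than $c_1$.

From now on, assume \eqref{eq:fit} and \eqref{eq:rigid}, with $M$ a sufficiently
large constant.

\smallskip
\emph{Step 1: comparing two points of a fiber.} Suppose that
$\widehat R(x_0)=\widehat R(x_1)$. The local diffeomorphism
$\Psi=F_{\widehat R,x_1}^{-1}\circ F_{\widehat R,x_0}$ satisfies $\Psi(x_0)=x_1$
and $\widehat R\circ\Psi=\widehat R$. Put
\[
b=\bar h/\widehat h,\qquad
E=H(f_{\bar\theta}-f_{\widehat\theta})/\widehat h,\qquad
E_0=S_{\lambda L^2}(f_{\bar\theta}-f_{\widehat\theta})/\widehat h .
\]
Then $b\,\bar g(\bar R)-E_0-E=\widehat g(\widehat R)$. The right side is
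invariant under $\Psi$, so we can eliminate $\widehat g$:
\begin{equation}\label{eq:elim}
\bar g(\bar R)-\frac{b\circ\Psi}{b}\,\bar g(\bar R\circ\Psi)
-\frac{E_0-E_0\circ\Psi}{b}=\frac{E-E\circ\Psi}{b}.
\end{equation}

Evaluate this at $x(t)=F_{\bar R,x_0}^{-1}(wt)$ for $t\in W$. With
$r=\bar R(x_0)$ we have $\bar R(x(t))=r+wt'$. Write
$\bar R(\Psi(x(t)))=r+wt'+wu(t)$, where $u$ is continuous and
$wu(0)\in[-\frac12,\frac12]^k$. Then $w|u(0)|=|\bar R(x_0)-\bar R(x_1)|$. The
left side of \eqref{eq:elim} now has the form in \eqref{eq:rigid}, for certain
smooth functions $a$, $u$ and $P$.

The functions $b$ and $E_0$ are $\lambda L^2$-regular, and
$\lambda L^2w=L^{-1}$. So the $j$-th derivatives of $a$ and $P$ in $t$ are
$O(L^{-j})$ for $0\le j\le K$, and those of $u$ are $O(L^{1-j})$ for
$1\le j\le K+1$. We may therefore replace the three functions by Taylor
polynomials forming an element of $\mathcal U$, at a cost of $O(N^{-2})$.
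Lemma~\ref{lem:rigid} and a change of variables give
\begin{equation}\label{eq:pair}
\min\{w,\ |\bar R(x_0)-\bar R(x_1)|\}\le\Gamma(x_0)+\Gamma(x_1),
\end{equation}
where
\[
\Gamma(x)=CL^2w^{1-\beta}
\Bigl\{\Bigl(w^{-d}\int_{|z-x|\le Cw}E(z)^2\,dz\Bigr)^{1/2}+\tau\Bigr\}.
\]
We have $w\lesssim\ell$ and $w^{1-\beta}\tau=L^{3\beta-3}\delta$. By
\eqref{eq:fit} and Fubini's theorem, every ball $\mathbb B$ of radius $\varrho$
satisfies
\begin{equation}\label{eq:Gamma}
\int_{\mathbb B}\Gamma^2\lesssim\max\{\varrho,\ell\}^d\,L^{6\beta}\delta^2 .
\end{equation}

\smallskip
\emph{Step 2: removing the truncation.} We show that
$|\bar R(x_0)-\bar R(x_1)|<w$ whenever $\widehat R(x_0)=\widehat R(x_1)$. Suppose
not. Let $U$ be a lift of $\bar R\circ\Psi-\bar R$ near $x_0$ with
$U(x_0)\in[-\frac12,\frac12]^k$. It has bounded $C^s$ norm, and
$|U(x_0)|\ge w$.

Consider the ball of radius $\varrho=c_2w^{1/s}$ around $x_0$. There $U$ is
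within $O(c_2^sw)$ of its Taylor polynomial of degree less than $s$. On at least
half of any ball, a polynomial of bounded degree has modulus at least a fixed
multiple of its modulus at the center. This follows by compactness, since nonzero
polynomials vanish on null sets. So for a small constant $c_2$ we have
$|U|\gtrsim w$ on half of the ball. For large $N$ the coordinates of $U$ stay in
$[-\frac34,\frac34]$ on the ball, so the torus distance is at least $|U|/3$.

Apply \eqref{eq:pair} to the pairs $(x,\Psi(x))$ and integrate its square over
the ball. By \eqref{eq:Gamma},
\[
w^{2+d/s}\lesssim(w^{d/s}+\ell^d)\,L^{6\beta}\delta^2 .
\]
By \eqref{eq:gap}, the ratio of the right side to the left is at most
$2L^{6\beta+6+3d}\lambda^{-c_0}$, which tends to zero. This is a contradiction.
Hence \eqref{eq:pair} holds without the minimum.

\smallskip
\emph{Step 3: the reparametrization.} For a coarse cube $I$ with center $r_I$,
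choose $x_I$ with $\widehat R(x_I)=r_I$. For $z\in(-c_1,c_1)^{d-k}$, the map
$x_z(r)=F_{\widehat R,x_I}^{-1}(r-r_I,z)$ satisfies $\widehat R(x_z(r))=r$ on
$I$. By Fubini's theorem, some $z$ has
$\int_I\Gamma(x_z(r))^2\,dr\lesssim\int_{\T^d}\Gamma^2$. Set
$\Phi=\bar R\circ x_z$ on $I$. Its $C^s$ norm is bounded in terms of $(B,d,k,s)$,
and we take this bound as $B_1$. Then $\Phi\in\mathcal M$. By Step 2,
\[
|\bar R(x)-\Phi(\widehat R(x))|\le\Gamma(x)+\Gamma\bigl(x_z(\widehat R(x))\bigr)
\qquad\text{when }\widehat R(x)\in I .
\]
The image of Lebesgue measure under $\widehat R$ has bounded density, so
\eqref{eq:Gamma} gives
$\int|\bar R-\Phi\circ\widehat R|^2\lesssim L^{6\beta}\delta^2$. Finally,
$\rho\in C^s$ implies $\|\rho_\hi\|_2\lesssim\lambda^{-s}\le\delta$. Therefore
$\err(\widehat R,R)\le L^{6\beta+1}\delta^2$ for large $N$. Since
$\delta^2=N^{-2s\kappa/(2s+d)}$, the theorem follows for small $\iota$. \qed

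\section{Proof of Theorem~\ref{thm:gen}}

Apply the chain rule for the divergence of the joint laws in both orders. It
shows that the loss is at most
\[
\KL(p_\theta\,\|\,\widehat p)
+\Ebb_X\KL\bigl(\eta(\cdot\mid R(X))\,\|\,\widehat\eta(\cdot\mid X)\bigr).
\]
All candidates are bounded above and below. So the divergence to a candidate is
at most a constant times the squared $L^2$ distance.

By (F1) and $k/\beta<d/s\le d/\alpha$, the net for $p_\theta$ has log-cardinality
$O(t_0^{-d/\alpha})=O(Nt_0^2)$. By \eqref{eq:mix}, the first term has expectation
$O(t_0^2)$.

For the second term, condition on the unlabeled sample. As $1\le\gamma\le s$, the
functions $\eta(y\mid\Phi(r))$ have bounded $C^\gamma$ norm over each coarse
cube. The first family thus has log-cardinality
$O(t_1^{-(k+q)/\gamma})=O(nt_1^2)$. It contains a candidate at divergence
$O(t_1^2+\err(\widehat R,R))$. The second family has log-cardinality
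$O(nt_1^2+nt_2^2)$ and contains a candidate at divergence $O(t_1^2+t_2^2)$. By
\eqref{eq:mix}, the conditional expectation is
\[
O\bigl(t_1^2+\min\{\err(\widehat R,R),\,t_2^2\}\bigr),
\]
uniformly in $\eta$. Now apply Theorem~\ref{thm:rep}. Its exceptional event
contributes $O(N^{-2})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

In this appendix $\iota>0$ is a new small constant, chosen in terms of
$\varepsilon$.

\subsection{Coefficients that cannot be learned}\label{app:fano}

Let $\Lambda=(n+N^\kappa)^{1/(2s+d)}$ and $\omega=\Lambda^{-s-\iota}$. Let
$e_1,\dots,e_J$ be the real trigonometric basis functions with frequencies
$0<|m|_\infty\le\Lambda$, so that $J\asymp\Lambda^d$. For large $\Lambda$, the
corresponding variances of the first coordinate $\rho_1$ all exceed
$\omega^2/J$. We may therefore write
\[
\rho_1=\rho_1'+U,\qquad U=\omega J^{-1/2}\sum_{j\le J}Z_je_j,
\]
with independent standard normal $Z_j$, independent of $\rho_1'$. With
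probability tending to one, $\|U\|_\infty\le\omega\log\Lambda$.

Condition on $\rho_1',\rho_2,\dots,\rho_k$ and $\zeta$, and write $R=R^U$. Call
$U$ \emph{admissible} if $\|U\|_\infty\le\omega\log\Lambda$ and $(g,R^U)$
satisfies the bounds defining $\Theta(B)$. Call a set of admissible values
\emph{small} if its $L^2$ diameter is at most $\omega\Lambda^{-\iota/3}$.

\begin{lemma}\label{lem:fano}
Fix $\eta\in\mathcal H$. Suppose that $e^{o(J)}$ small sets are chosen as a
function of the data and the conditioning variables. The probability that $U$
belongs to one of them tends to zero, uniformly in the conditioning variables.
\end{lemma}

\begin{proof}
Fix an admissible $U_0$; if there is none, there is nothing to prove. For
admissible $U$,
\[
D_U:=\log g(R^U)-\log g(R^{U_0})=(U-U_0)\,G,
\]
where $G$ is the average of $\partial_1\log g$ along the segment from $R^{U_0}$
to $R^U$. Since $\beta-1\le s$, the function $G$ is bounded in $C^{\beta-1}$. By
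Jackson's theorem, $G=\sum_{j\ge0}G_j$, where $G_j$ is a trigonometric polynomial
of degree at most $2^j$ and $\|G_j\|_\infty\lesssim2^{-j(\beta-1)}$. Put
\[
D_U^\lo=(U-U_0)\sum_{2^j\le\lambda}G_j,\qquad \xi^*=\xi+D_U^\lo .
\]
Let $Q_U$ be the joint law of $\xi^*$ and the data, given $U$. We bound
$\KL(Q_U\,\|\,Q_{U_0})$ by the chain rule. By (F3), the field $\xi^*$ contributes
at most
\[
N^{o(1)}\omega^2
\Bigl(\sum_{2^j\le\lambda}(2^j+\Lambda)^{\alpha+d/2}\,2^{-j(\beta-1)}\Bigr)^2
\le N^{o(1)}\omega^2(\Lambda^{2\alpha+d}+N^\kappa).
\]
Given $\xi^*$, the density of $X$ is proportional to
$h_0e^{\xi^*}g(R^{U_0})\exp(D_U-D_U^\lo)$, and
\[
\|D_U-D_U^\lo\|_\infty\lesssim\omega\lambda^{1-\beta}\log\Lambda .
\]
By Hoeffding's lemma, tilting a density by $e^v$ costs a divergence of at most
$\|v\|_\infty^2/2$. The $n+N\le2N$ copies of $X$ therefore contribute
$O(N^\kappa\omega^2\log^2\Lambda)$. The labels contribute
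$O(n\omega^2\log^2\Lambda)$. As $\alpha\le s$, the total is at most
$N^{o(1)}\Lambda^{d-2\iota}=o(J)$.

Let $A_U$ be the event that $U$ lies in one of the chosen sets. The
Donsker--Varadhan inequality, applied to $(J/2)1_{A_U}$, gives
\[
\tfrac J2\,Q_U(A_U)\le\KL(Q_U\,\|\,Q_{U_0})+e^{J/2}Q_{U_0}(A_U).
\]
A small set confines $(Z_j)$ to a ball of radius $o(\sqrt J)$. For large $J$ such
a ball has Gaussian measure at most $e^{-J}$. Integrating over admissible $U$
bounds the right side by $o(J)+e^{-J/2+o(J)}$, which proves the lemma.
\end{proof}

\subsection{Proof of part (a)}

Let $t=\omega\Lambda^{-2\iota}$. By (F1), $\mathcal M$ has a $t$-net $\{\Phi_i\}$
of log-cardinality $O(t^{-k/s})=o(J)$. For each $i$, the admissible $U$ with
$\|R^U-\Phi_i\circ\widetilde R\|_2\le3t$ form a small set. If $U$ is admissible
and $\err(\widetilde R,R)\le t^2$, then $U$ lies in one of these sets. Since
$t^2=\Lambda^{-2s-6\iota}$, Lemma~\ref{lem:fano} proves (a). \qed

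\subsection{Proof of parts (b) and (c)}

It suffices to treat the three terms separately.

\smallskip
\emph{The third term.} Take $\eta(y\mid r)=1+b(y)\sin(2\pi r_1)$. Here $b\ne0$ is
smooth, has mean zero, and is small enough that $\eta\in\mathcal H$. The density
of $Y$ is $1+zb(y)$ for some $z\in[-1,1]$. From $\widetilde P$ form the $2N+1$
joint laws
\[
\widetilde P(dx\mid y)\{1+(i/N)\,b(y)\}\,dy,\qquad |i|\le N .
\]
Let $t=\omega\Lambda^{-2\iota}$ as before, and note that $t\ge1/N$. If the loss
is at most $t^2$, one of these laws is within $Ct$ of $p_{\theta,\eta}$ in
Hellinger distance. For each $i$, collect the admissible $U$ for which some
$(h,g,R^U)\in\Theta(B)$ is this close to the $i$-th law. We check that this set
is small.

Two such parameters $\theta$ and $\theta'$ have bounded densities, so
$\|p_{\theta,\eta}-p_{\theta',\eta}\|_2\lesssim t$. Integrating in $y$ against
$1$ and against $b$ yields
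\begin{equation}\label{eq:close}
\|p_\theta-p_{\theta'}\|_2\lesssim t,\qquad
\|\sin2\pi R_1-\sin2\pi R_1'\|_2\lesssim t .
\end{equation}
Recall that $\|U-U'\|_\infty\le2\omega\log\Lambda=o(\Lambda^{-\iota})$. On the
set where $|\cos2\pi R_1|\ge\Lambda^{-\iota}$, the mean value theorem gives
$|U-U'|\lesssim\Lambda^\iota|\sin2\pi R_1-\sin2\pi R_1'|$. The complement has
measure $O(\Lambda^{-\iota})$, because the image of Lebesgue measure under $R$
has bounded density. Hence
\[
\|U-U'\|_2\lesssim\Lambda^\iota t+\Lambda^{-\iota/2}\omega\log\Lambda
=o(\omega\Lambda^{-\iota/3}).
\]
By Lemma~\ref{lem:fano}, the probability that $\theta\in\Theta(B)$ and the loss
is at most $t^2$ tends to zero. If $\mathcal R(\widetilde P,\theta)\le t^2/2$,
then by Markov's inequality the loss is at most $t^2$ with probability at least
$1/2$. This proves the bound for the third term.

\smallskip
\emph{Part (c).} When $g\equiv1$ we have $D_U=0$, and only the labels contribute
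to the divergence in Lemma~\ref{lem:fano}. Repeat the preceding argument with
$\Lambda=n^{1/(2s+d)}$ and a grid of mesh $1/n$ for $z$. Nothing then depends on
$N$.

\smallskip
\emph{The second term.} Take $\Lambda=\lambda$ and
$\omega=\lambda^{-\alpha-\iota}$, and split $U$ off $\xi$ instead of $\rho_1$.
Condition on everything else. Now call $U$ admissible if
$\|U\|_\infty\le\omega\log\lambda$ and $\theta\in\Theta(B)$. By Hoeffding's
lemma, the divergence between the data laws for two admissible values is
$O(N\omega^2\log^2\lambda)=o(J)$. The last paragraph of the proof of
Lemma~\ref{lem:fano} therefore applies unchanged.

Form the same $2N+1$ sets, with $t=\omega\lambda^{-2\iota}$. The first bound in
\eqref{eq:close} shows that $U-U'$ is within $O(t)$ of a constant in $L^2$. It
has mean zero, so $\|U-U'\|_2\lesssim t$ and the sets are small. We conclude as
for the third term.

\smallskip
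\emph{The first term.} Fix any $\theta\in\Theta(B)$. The density $p_R$ of $R(X)$
is bounded above and below. Let $z=n^{-1/(2\gamma+k+q)}$, and consider
\[
\eta(y\mid r)=1+cz^\gamma\sum_j\epsilon_j\,b_j(y)a_j(r),\qquad \epsilon_j=\pm1 .
\]
The products $b_ja_j$ are smooth bumps of height of order one on disjoint boxes
of side of order $z$, and their number is of order $z^{-k-q}$. For $q=0$ take
$b_j=b$. Using weighted differences of two adjacent bumps, we arrange that
$\int b_j=0$ and $\int a_jp_R=0$.

For small $c$ all these $\eta$ lie in $\mathcal H$, and $Y$ is uniform under each
of them. The loss is then a divergence between joint laws, so it dominates their
squared Hellinger distance. Changing one sign gives squared Hellinger distance of
order $c^2z^{2\gamma+k+q}=c^2/n$, and it leaves the law of the unlabeled sample
unchanged. Assouad's lemma \citep[Section 2.7]{Tsy09} gives
$\mathcal R(\widetilde P,\theta)\gtrsim z^{2\gamma}$. \qed

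\begin{thebibliography}{99}\small

\bibitem[Anderes and Stein(2008)]{AS08}
Anderes, E. B. and Stein, M. L. (2008). Estimating deformations of isotropic
Gaussian random fields on the plane. \emph{Ann. Statist.} 36.

\bibitem[Barin-Pacela et al.(2024)]{BP24}
Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S. and Vincent, P. (2024). On the
identifiability of quantized factors. \emph{CLeaR}. arXiv:2306.16334.

\bibitem[Blanchard et al.(2006)]{Bla06}
Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and M\"uller, K.-R.
(2006). In search of non-Gaussian components of a high-dimensional distribution.
\emph{J. Mach. Learn. Res.} 7.

\bibitem[Castelli and Cover(1996)]{CC96}
Castelli, V. and Cover, T. M. (1996). The relative value of labeled and unlabeled
samples in pattern recognition with an unknown mixing parameter. \emph{IEEE
Trans. Inform. Theory} 42.

\bibitem[Catoni(2004)]{Cat04}
Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic
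Optimization}. Springer.

\bibitem[Chen et al.(2024)]{Chen24}
Chen, Y., Jiao, Y., Qiu, R. and Yu, Z. (2024). Deep nonlinear sufficient
dimension reduction. \emph{Ann. Statist.} 52.

\bibitem[Cheng et al.(2026)]{Che26}
Cheng, H., Kang, L., Yuan, C. and Zhong, C. (2026). Diffusion representation
learning for semi-supervised nonparametric estimation and inference.
arXiv:2612.05571.

\bibitem[Chong and Feng(2026)]{CF26}
Chong, K. Y. and Feng, L. (2026). Semi-supervised generative learning via latent
space distribution matching. arXiv:2603.04223.

\bibitem[Gin\'e and Nickl(2016)]{GN16}
Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of
Infinite-Dimensional Statistical Models}. Cambridge University Press.

\bibitem[Huang et al.(2024)]{Hua24}
Huang, J., Jiao, Y., Liao, X., Liu, J. and Yu, Z. (2024). Deep dimension
reduction for supervised representation learning. \emph{IEEE Trans. Inform.
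Theory} 70.

\bibitem[Hyv\"arinen and Pajunen(1999)]{HP99}
Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis:
existence and uniqueness results. \emph{Neural Networks} 12.

\bibitem[Janzing and Sch\"olkopf(2015)]{JS15}
Janzing, D. and Sch\"olkopf, B. (2015). Semi-supervised interpolation in an
anticausal learning scenario. \emph{J. Mach. Learn. Res.} 16.

\bibitem[Kivva et al.(2022)]{Kiv22}
Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of
deep generative models without auxiliary information. \emph{NeurIPS}.
arXiv:2206.10044.

\bibitem[Li(1991)]{Li91}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J.
Amer. Statist. Assoc.} 86.

\bibitem[Liu et al.(2026)]{LJH26}
Liu, C., Jiao, Y. and Huang, J. (2026). Semi-supervised conditional generative
learning through stochastic interpolation and sufficient representations.
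arXiv:2607.16725.

\bibitem[Locatello et al.(2019)]{Loc19}
Locatello, F., Bauer, S., Lucic, M., R\"atsch, G., Gelly, S., Sch\"olkopf, B. and
Bachem, O. (2019). Challenging common assumptions in the unsupervised learning of
disentangled representations. \emph{ICML}.

\bibitem[Niyogi(2013)]{Niy13}
Niyogi, P. (2013). Manifold regularization and semi-supervised learning: some
theoretical analyses. \emph{J. Mach. Learn. Res.} 14.

\bibitem[Sauer et al.(1991)]{SYC91}
Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. \emph{J. Stat.
Phys.} 65.

\bibitem[Sch\"olkopf et al.(2012)]{Sch12}
Sch\"olkopf, B., Janzing, D., Peters, J., Sgouritsa, E., Zhang, K. and Mooij, J.
(2012). On causal and anticausal learning. \emph{ICML}. arXiv:1206.6471.

\bibitem[Singh et al.(2008)]{SNZ08}
Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: now it helps, now it
doesn't. \emph{NIPS}.

\bibitem[Su et al.(2026)]{Su26}
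Su, J., Gao, Y., Zhou, Y. and Huang, J. (2026). Semi-supervised conditional
diffusion via label augmentation. arXiv:2607.16685.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.

\bibitem[Wu et al.(2024)]{Wu24}
Wu, X., Gong, M., Manton, J. H., Aickelin, U. and Zhu, J. (2024). On causality in
domain adaptation and semi-supervised learning: an information-theoretic analysis
for parametric models. \emph{J. Mach. Learn. Res.} 25.

\bibitem[Yang and Barron(1999)]{YB99}
Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax
rates of convergence. \emph{Ann. Statist.} 27.

\bibitem[Yatracos(1985)]{Yat85}
Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and
Kolmogorov's entropy. \emph{Ann. Statist.} 13.

\end{thebibliography}
\end{document}
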